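\documentclass[a4paper,fleqn]{article}

\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,amsfonts}

\newcommand{\vett}{\mathbf}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{hyp}[theorem]{Hypothesis}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Gaussian Proof of the High-Dimensional Limit for Isotropic Pearson Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bignamini, Casini and Martinelli proved that the squared norm of an isotropic Pearson random walk in $\R^d$, minus the sum of its squared step lengths, tends to $0$ as $d\to+\infty$. The convergence is almost sure for a fixed random vector of lengths. When the number and the lengths of the steps depend on $d$, it holds in probability or almost surely under growth conditions involving the number of steps and the mixed moments of the lengths. We give short, self-contained proofs of both theorems, with no additional assumption. The first follows from one fourth moment. For the second, we write the error, up to a bounded factor, as the conditional expectation of a combination of three centred chi-squared variables, whatever the number of steps.
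\end{abstract}

\section{Introduction}

The problem posed by \citet{Pearson} asks how far a walker is from the starting point after $n$ equal steps in independent random directions of the plane. Its $d$-dimensional version with random step lengths concerns
\[
\vett S_{d,n}:=\sum_{i=1}^n L_i\vett U_i^{(d)},
\]
where the directions $\vett U_i^{(d)}$ are independent and uniform on the unit sphere of $\R^d$, and the vector of lengths $\vett L=(L_1,\ldots,L_n)$ is independent of them. The law of the Euclidean norm $|\vett S_{d,n}|_2$ is rarely explicit, but in high dimension this norm is close to $|\vett L|_2$. The following example suggests why.

\begin{example}\label{ex:gauss}
Fix lengths $\ell=(\ell_1,\ldots,\ell_n)$ and replace the directions by independent centred Gaussian vectors $\vett G_i$ with covariance matrix $I_d/d$. Then $\sum_i\ell_i\vett G_i$ has the law of the single step $|\ell|_2\vett G_1$. Its squared norm is therefore $|\ell|_2^2/d$ times a chi-squared variable with $d$ degrees of freedom. It differs from $|\ell|_2^2$ by a quantity of order $|\ell|_2^2/\sqrt d$, and the number of steps plays no role.
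\end{example}

For the Pearson walk itself, unit steps in high dimension are studied by \citet{BSV}, and independent, identically distributed lengths by \citet{RV}, \citet{Gru} and \citet{KM}. Lengths with an arbitrary joint law are treated by \citet{BCM}, whose results we reprove here. Their Theorem 4.3 gives almost sure convergence when $\vett L$ does not depend on $d$, and their Theorem 5.4 lets both $n$ and $\vett L$ vary with $d$, under conditions on $n$ and on the moments of the products $L_iL_j$, $i\neq j$. Their proofs start from the density of a coordinate of a uniform vector and derive its tails and moments. For the second theorem they then expand an arbitrary even power of $\sum_{i\neq j}\ell_i\ell_j\ip{\vett U_i}{\vett U_j}$ and count the terms with non-zero expectation (their Lemma 5.3).

In this note the density, the expansion and the counting are all avoided. In Section \ref{sect:classical} the first theorem is obtained from the fourth moment of a Gaussian variable. In Section \ref{sect:general} we transfer Example \ref{ex:gauss} to the Pearson walk by averaging over the norms of the Gaussian steps. We keep the longest step apart and merge all the others into one Gaussian vector. Only two vectors remain, and the Jensen and triangle inequalities finish the estimate. The elementary facts about one Gaussian vector that we need are proved in Section \ref{sect:gauss}. Section \ref{sect:examples} contains two applications.

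The ingredients are classical. Summing fourth moments is Cantelli's argument for the strong law of large numbers. Averaging over the modulus of a Gaussian variable is the usual way to compare Rademacher and Gaussian sums, see \citet[Chapter 4]{LT}; it is applied to a quadratic form of one spherical vector in, for instance, \citet[proof of Lemma A.3]{LinLu}. Gaussian comparisons for moments and upper tails of spherical sums are due to \citet{KK}, \citet{BC}, \citet{NT} and \citet{Pin}. The resulting Gaussian bounds depend on the lengths through $|\ell|_2$, which assumptions on the products $L_iL_j$ do not control. A moment estimate in terms of these products could be derived from the hypercontractive inequality of \citet{Bon}, or from the Hanson--Wright inequality, whose proofs by \citet{RudV} and \citet{Zie} also pass to Gaussian variables. We use none of these theorems. Our contribution is the direct reduction to two Gaussian vectors in Lemma \ref{lem:key}, which needs no decoupling, no diagonalization and no induction on the number of steps.

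\section{Notation}

We write $\ip{\cdot}{\cdot}$ and $|\cdot|_2$ for the Euclidean inner product and norm, and $S^{d-1}$ for the unit sphere of $\R^d$, where $d\geq2$. For a real random variable $X$ and $r\geq1$ we set $\|X\|_r:=(\E[|X|^r])^{1/r}$. Sums over $i\neq j$ run over ordered pairs. For $\vett x\in\R^d$ and $\ell\in[0,+\infty)^m$ we put
\[
W(\vett x):=|\vett x|_2^2-1,\qquad \sigma(\ell):=\Big(\sum_{i\neq j}\ell_i^2\ell_j^2\Big)^{1/2}.
\]
The walks in the various dimensions live on one probability space $(\Omega,\mathcal F,\P)$. Nothing is assumed about the dependence between directions belonging to different dimensions.

\section{Properties of a Gaussian vector}\label{sect:gauss}

We normalize Gaussian vectors so that their squared norm has mean $1$.

\begin{definition}\label{def:gauss}
Let $Z_1,\ldots,Z_d$ be independent standard Gaussian variables. We denote by $\nu_d$ the law of $\vett G:=(Z_1,\ldots,Z_d)/\sqrt d$, and by ${\rm Unif}(S^{d-1})$ the law of $\vett G/|\vett G|_2$.
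\end{definition}

If $\vett G_1,\ldots,\vett G_m$ are independent with law $\nu_d$ and $\sum_it_i^2=1$, then $\sum_it_i\vett G_i$ is centred Gaussian with covariance $I_d/d$, so it has law $\nu_d$ too. The other standard facts we need are the following.

\begin{prop}\label{prop:gauss}
Let $\vett G\sim\nu_d$, and write $\vett G=R\vett U$ with $R:=|\vett G|_2$.
\begin{enumerate}
\item $R$ and $\vett U$ are independent, $\E[R^2]=1$, and $\mu:=\E[R]\geq\sqrt{2/\pi}$.
\item $\|W(\vett G)\|_k\leq 12k/\sqrt d$ for every $k\in\N$.
\end{enumerate}
\end{prop}

\begin{proof}
The density of $\vett G$ is radial, so integration in polar coordinates gives the independence. Clearly $\E[R^2]=1$. By the Cauchy--Schwarz inequality $R\geq d^{-1}\sum_h|Z_h|$, and the right-hand side has mean $\sqrt{2/\pi}$.

For the second statement, the inequality $-\log(1-x)\leq x+x^2$ for $|x|\leq1/2$ gives
\[
\E\big[e^{s(Z_h^2-1)}\big]=e^{-s}(1-2s)^{-1/2}\leq e^{2s^2},\qquad |s|\leq1/4.
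\]
Hence $T:=\sqrt d\,W(\vett G)/4=\sum_h(Z_h^2-1)/(4\sqrt d)$ satisfies $\E[e^{\pm T}]\leq e^{1/8}$, and so $\E[|T|^k]\leq k!\,\E[e^T+e^{-T}]\leq3\,k!\leq(3k)^k$.
\end{proof}

\section{Convergence for classical Pearson random walks}\label{sect:classical}

We begin with lengths that stay the same in every dimension.

\begin{hyp}\label{hyp:classical}
The integer $n\in\N$ and the random vector $\vett L=(L_1,\ldots,L_n)$, with values in $[0,+\infty)^n$, are fixed. For each $d\geq2$, the vectors $\vett U_1^{(d)},\ldots,\vett U_n^{(d)}$ are independent with law ${\rm Unif}(S^{d-1})$.
\end{hyp}

This is Hypothesis 4.1 of \citet{BCM} without the independence between lengths and directions, which is not needed here. The next statement contains their Theorem 4.3.

\begin{theorem}\label{thm:classical}
Under Hypothesis \ref{hyp:classical}, $|\vett S_{d,n}|_2^2\to|\vett L|_2^2$ almost surely as $d\to+\infty$.
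\end{theorem}

\begin{proof}
Let $\vett G=R\vett U\sim\nu_d$ and $\vett U'\sim{\rm Unif}(S^{d-1})$ be independent. Given $\vett U'$, the variable $\ip{\vett G}{\vett U'}$ is centred Gaussian with variance $1/d$. Since $R$ is independent of $(\vett U,\vett U')$ and $\E[R^4]\geq\E[R^2]^2=1$,
\[
\E\big[\ip{\vett U}{\vett U'}^4\big]\leq\E[R^4]\,\E\big[\ip{\vett U}{\vett U'}^4\big]=\E\big[\ip{\vett G}{\vett U'}^4\big]=\frac{3}{d^2}.
\]
Thus, for $i\neq j$, the series $\sum_d\ip{\vett U_i^{(d)}}{\vett U_j^{(d)}}^4$ has finite mean, and its terms tend to $0$ almost surely. So does the finite sum
\begin{equation}\label{eq:square}
|\vett S_{d,n}|_2^2-|\vett L|_2^2=\sum_{i\neq j}L_iL_j\ip{\vett U_i^{(d)}}{\vett U_j^{(d)}},
\end{equation}
whose coefficients $L_iL_j$ do not depend on $d$.
\end{proof}

\begin{remark}
The modulus of \eqref{eq:square} is at most $\sum_{i\neq j}L_iL_j$. If these products have finite $k$-th moments, dominated convergence gives convergence in $k$-th mean as well. This is Theorem 4.5 of \citet{BCM}.
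\end{remark}

\section{Convergence in the general case}\label{sect:general}

Now the number of steps and their lengths may change with the dimension.

\begin{hyp}\label{hyp:general}
For each $d\geq2$ we are given an integer $n_d\in\N$ and
\begin{enumerate}
\item independent vectors $\vett U_1^{(d)},\ldots,\vett U_{n_d}^{(d)}$ with law ${\rm Unif}(S^{d-1})$;
\item a random vector $\vett L^{(d)}=(L_1^{(d)},\ldots,L_{n_d}^{(d)})$ with values in $[0,+\infty)^{n_d}$, independent of $(\vett U_1^{(d)},\ldots,\vett U_{n_d}^{(d)})$.
\end{enumerate}
\end{hyp}

This is Hypothesis 5.1 of \citet{BCM}, except that $n_d$ need not be monotone. We set
\[
\vett S_{d,n_d}:=\sum_{i=1}^{n_d}L_i^{(d)}\vett U_i^{(d)},\qquad Q_d:=|\vett S_{d,n_d}|_2^2-|\vett L^{(d)}|_2^2,
\]
and first estimate this error for deterministic lengths.

\begin{lemma}\label{lem:key}
Let $\vett U_1,\ldots,\vett U_m$ be independent with law ${\rm Unif}(S^{d-1})$, let $\ell\in[0,+\infty)^m$, and put $Q:=\sum_{i\neq j}\ell_i\ell_j\ip{\vett U_i}{\vett U_j}$. Then, for every $k\in\N$,
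\begin{equation}\label{eq:key}
\|Q\|_k\leq\frac{60k}{\sqrt d}\,\sigma(\ell).
\end{equation}
\end{lemma}

\begin{proof}
Relabel the steps so that $a:=\ell_1$ is the largest length, and let $b:=(\sum_{i\geq2}\ell_i^2)^{1/2}$. We may suppose $b>0$, since otherwise $Q=0$. Both $ab$ and $b^2$ are at most $\sigma(\ell)$, because
\[
\sigma(\ell)^2=\sum_i\ell_i^2\,(a^2+b^2-\ell_i^2)\geq(a^2+b^2)\,b^2.
\]
Only the law of $Q$ matters, so we may take the $\vett U_i$ to be the directions of independent vectors $\vett G_i=R_i\vett U_i$ with law $\nu_d$. Define
\[
X:=\Big|\sum_i\ell_i\vett G_i\Big|_2^2-a^2|\vett G_1|_2^2-b^2
=\sum_{i\neq j}\ell_i\ell_jR_iR_j\ip{\vett U_i}{\vett U_j}+\sum_{i\geq2}\ell_i^2(R_i^2-1).
\]
Averaging over the radii with Proposition \ref{prop:gauss}(1), we obtain
\begin{equation}\label{eq:cond}
\E[X\mid\vett U_1,\ldots,\vett U_m]=\mu^2Q.
\end{equation}
On the other hand, $\sum_i\ell_i\vett G_i=a\vett G_1+b\vett H$, where $\vett H:=b^{-1}\sum_{i\geq2}\ell_i\vett G_i$ has law $\nu_d$ and is independent of $\vett G_1$. Hence $X=2ab\ip{\vett G_1}{\vett H}+b^2W(\vett H)$, that is,
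\begin{equation}\label{eq:three}
X=ab\,W\Big(\frac{\vett G_1+\vett H}{\sqrt2}\Big)-ab\,W\Big(\frac{\vett G_1-\vett H}{\sqrt2}\Big)+b^2\,W(\vett H).
\end{equation}
Each of the three arguments of $W$ has law $\nu_d$. We apply the Jensen inequality to \eqref{eq:cond}, and then the triangle inequality and Proposition \ref{prop:gauss}(2) to \eqref{eq:three}:
\[
\frac2\pi\,\|Q\|_k\leq\|X\|_k\leq(2ab+b^2)\,\frac{12k}{\sqrt d}\leq\frac{36k}{\sqrt d}\,\sigma(\ell).
\]
Since $18\pi<60$, this proves \eqref{eq:key}.
\end{proof}

The following statement contains Theorem 5.4 of \citet{BCM}.

\begin{theorem}\label{thm:general}
Under Hypothesis \ref{hyp:general}, let $k\in\N$ and $\psi:\N\to[0,+\infty)$ satisfy
\[
\E\big[(L_i^{(d)}L_j^{(d)})^k\big]\leq\psi(d)\qquad\text{for all $d\geq2$ and all $i\neq j$ in $\{1,\ldots,n_d\}$,}
\]
and put $\delta_d:=d^{-k/2}\,\psi(d)\,n_d^{\max\{k,2\}}$.
\begin{enumerate}
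\item If $\delta_d\to0$, then $Q_d\to0$ in $k$-th mean, and hence in probability.
\item If $\sum_d\delta_d<+\infty$, in particular if $d^{1+\gamma}\delta_d\to0$ for some $\gamma>0$, then $Q_d\to0$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\sigma_d:=\sigma(\vett L^{(d)})$. If $k=1$, then $\sigma_d\leq\sum_{i\neq j}L_i^{(d)}L_j^{(d)}$ gives $\E[\sigma_d]\leq n_d^2\psi(d)$. If $k\geq2$, the triangle inequality gives $\|\sigma_d^2\|_{k/2}\leq n_d^2\psi(d)^{2/k}$, that is, $\E[\sigma_d^k]\leq n_d^k\psi(d)$. As the lengths are independent of the directions, Lemma \ref{lem:key} applies to $Q_d$ conditionally on $\vett L^{(d)}$, and in both cases
\[
\E\big[|Q_d|^k\big]\leq(60k)^k\,d^{-k/2}\,\E[\sigma_d^k]\leq(60k)^k\,\delta_d.
\]
This proves the first statement. If $\sum_d\delta_d<+\infty$, then $\sum_d|Q_d|^k$ has finite mean, so its terms tend to $0$ almost surely.
\end{proof}

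\begin{remark}
Merging all the steps, as in Example \ref{ex:gauss}, would prove \eqref{eq:key} with $|\ell|_2^2$ in place of $\sigma(\ell)$. That is too weak for Theorem \ref{thm:general}: for $\ell=(t,1/t)$ we have $\sigma(\ell)=\sqrt2$, while $|\ell|_2^2$ is unbounded in $t>0$. This is why the longest step is kept apart.
\end{remark}

\section{Examples}\label{sect:examples}

We close with two direct applications of Lemma \ref{lem:key}, both under Hypothesis \ref{hyp:general}.

\begin{example}
Suppose that $\vett L^{(d)}\neq0$ almost surely for every $d$. Since $\sigma(\ell)\leq|\ell|_2^2$, conditioning on the lengths and taking $k=4$ gives $\E[(Q_d/|\vett L^{(d)}|_2^2)^4]\leq240^4/d^2$. This is summable, so
\[
\lim_{d\to+\infty}\frac{|\vett S_{d,n_d}|_2}{|\vett L^{(d)}|_2}=1\qquad\text{almost surely,}
\]
with no condition on $n_d$ or on moments. For Dirichlet lengths we have $|\vett L^{(d)}|_2\leq\sum_iL_i^{(d)}=1$, and therefore $Q_d\to0$ almost surely for any parameters and any number of steps. These conclusions can also be drawn from Lemma 5.3 of \citet{BCM}.
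\end{example}

\begin{example}
The constant in \eqref{eq:key} is linear in $k$, whereas the counting argument of \citet{BCM} yields a constant of order $k^{5/2}$. To see the effect, let all the steps have unit length, so that $\sigma(\vett L^{(d)})\leq n_d$, and suppose that $n_d=o(\sqrt d/\log d)$. Fix $\varepsilon>0$ and take $k=\lceil2\log d\rceil$. For all large $d$, the Markov inequality gives
\[
\P(|Q_d|>\varepsilon)\leq\Big(\frac{60k\,n_d}{\varepsilon\sqrt d}\Big)^k\leq e^{-k}\leq d^{-2}.
\]
By the Borel--Cantelli lemma, $|\vett S_{d,n_d}|_2^2-n_d\to0$ almost surely. For unit steps, the condition $d^{1+\gamma}\delta_d\to0$ with a fixed $k$ requires $n_d=O(d^{\beta})$ for some $\beta<1/2$.
\end{example}

\begin{thebibliography}{99}

\bibitem[Baernstein and Culverhouse(2002)]{BC}
Baernstein II, A., Culverhouse, R.C., 2002. Majorization of sequences, sharp vector Khinchin inequalities, and bisubharmonic functions. Studia Math. 152, 231--248.

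\bibitem[Bignamini et~al.(2026)]{BCM}
Bignamini, D.A., Casini, E.G., Martinelli, A., 2026. Asymptotic behaviour for isotropic Pearson random walks. arXiv:2609.05195.

\bibitem[Bonami(1970)]{Bon}
Bonami, A., 1970. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. Ann. Inst. Fourier 20, 335--402.

\bibitem[Borwein et~al.(2016)]{BSV}
Borwein, J.M., Straub, A., Vignat, C., 2016. Densities of short uniform random walks in higher dimensions. J. Math. Anal. Appl. 437, 668--707.

\bibitem[Grundmann(2014)]{Gru}
Grundmann, W., 2014. Limit theorems for radial random walks on Euclidean spaces of high dimensions. J. Aust. Math. Soc. 97, 212--236.

\bibitem[Kabluchko and Marynych(2024)]{KM}
Kabluchko, Z., Marynych, A., 2024. Random walks in the high-dimensional limit I: The Wiener spiral. Ann. Inst. Henri Poincar\'e Probab. Stat. 60, 2945--2974.

\bibitem[K\"onig and Kwapie\'n(2001)]{KK}
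K\"onig, H., Kwapie\'n, S., 2001. Best Khintchine type inequalities for sums of independent, rotationally invariant random vectors. Positivity 5, 115--152.

\bibitem[Ledoux and Talagrand(1991)]{LT}
Ledoux, M., Talagrand, M., 1991. Probability in Banach Spaces. Springer, Berlin.

\bibitem[Lin and Lu(2026)]{LinLu}
Lin, Z., Lu, H., 2026. Sharp detection and triangle likelihood limits for quadratic spherical kernel graphs. arXiv:2610.24759.

\bibitem[Nayar and Tkocz(2018)]{NT}
Nayar, P., Tkocz, T., 2018. A multidimensional analogue of the Rademacher--Gaussian tail comparison. Proc. Amer. Math. Soc. 146, 413--419.

\bibitem[Pearson(1905)]{Pearson}
Pearson, K., 1905. The problem of the random walk. Nature 72, 294.

\bibitem[Pinelis(2016)]{Pin}
Pinelis, I., 2016. On a multidimensional spherically invariant extension of the Rademacher--Gaussian comparison. Electron. Commun. Probab. 21. arXiv:1603.04841.

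\bibitem[R\"osler and Voit(2011)]{RV}
R\"osler, M., Voit, M., 2011. Limit theorems for radial random walks on $p\times q$-matrices as $p$ tends to infinity. Math. Nachr. 284, 87--104.

\bibitem[Rudelson and Vershynin(2013)]{RudV}
Rudelson, M., Vershynin, R., 2013. Hanson--Wright inequality and sub-gaussian concentration. Electron. Commun. Probab. 18. arXiv:1306.2872.

\bibitem[Ziemann(2025)]{Zie}
Ziemann, I., 2025. An elementary proof of the Hanson--Wright inequality. arXiv:2509.00881.

\end{thebibliography}

\end{document}
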